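\documentclass[12pt]{article}
\usepackage[hmargin={2truecm,2truecm},vmargin={2truecm,2truecm}]{geometry}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{example}{Example}
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newenvironment{pf}{\par\noindent\textbf{Proof}: }{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\title{The Approximability of the Multi-Commodity Flow Problem with Outsourcing Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
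\maketitle

\begin{abstract}
In the multi-commodity flow problem with outsourcing decisions, a firm that operates a hub network hires one carrier for each non-hub node and then serves the commodities that are profitable. Fern\'andez, Ljubi\'c and Zerega introduced four variants of this problem and classified them as NP-hard. We determine, up to an absolute constant factor, how well each variant can be approximated. Suppose that there are $h$ hubs, $\kappa\ge2$ carriers and $s$ classes of commodities, with prices proportional to demand within each class. Every instance has this form for some $s$. We give a deterministic $2\sqrt{hs}$-approximation for any number of carriers. Together with a known randomized algorithm for constraint satisfaction, this yields a factor $O(\min\{\sqrt{hs},\kappa/\log\kappa\})$. We prove that a factor $\Omega(\min\{\sqrt{hs},\kappa/\log\kappa\})$ is NP-hard to achieve, for all fixed $h$, $s$ and $\kappa\ge 2$. Moreover, the problem is APX-hard with one hub, one class and two carriers. Unless $\mathrm P=\mathrm{NP}$, this refutes an earlier claim of polynomial solvability for a constant number of carriers. Finally, we show that the worst-case integrality gap of the implicit paths formulation is $\Theta(\min\{\sqrt{hs},\kappa\})$.
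\end{abstract}

\section{Introduction}
A freight operator that runs its own services between hubs often buys collection and delivery from local carriers. If a single carrier must handle all traffic at a location, these purchases interact. A carrier may be cheap towards one hub and expensive towards another, and a shipment pays off only if the carriers at its two ends fit together.

\citet{FLZ} model this situation as a Stackelberg game, the \emph{Multi-Commodity Flow Problem with Outsourcing Decisions} (MCFOD). They also define a variant with fixed outsourcing fees, MCFOD$_F$, and two variants with more flexible carriers, $r$MCFOD and $r$MCFOD$_F$. Their main complexity result is that all four problems are NP-hard. This leaves two questions:
\begin{itemize}
\item what fraction of the optimal profit can be guaranteed in polynomial time, and
\item how that fraction depends on the hubs, the carriers and the structure of the prices.
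\end{itemize}

\paragraph{Our Contribution:} We answer both questions, up to an absolute constant factor, for all four variants. Let $h$ be the number of hubs and $\kappa\ge2$ the number of carriers. Let $s$ be the number of \emph{tariff classes}, that is, groups of commodities that share their prices per unit of demand. The case $s=1$ is that of ordinary per-unit tariffs, and one class per commodity gives the unrestricted model. Theorem~\ref{thm:main} shows that the approximation threshold is
\[
\Theta\left(\min\left\{\sqrt{hs},\ \frac{\kappa}{\log\kappa}\right\}\right).
\]
The upper bound combines a new deterministic $2\sqrt{hs}$-approximation with the randomized algorithm of \citet{KKT}. The lower bound is an NP-hardness result for every fixed triple $(h,s,\kappa)$, and it uses no conjecture. In particular, with per-unit tariffs and arbitrarily many carriers the threshold is $\Theta(\sqrt h)$. We do not determine the leading constants.

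We also show that the implicit paths formulation of \citet{FLZ} has worst-case integrality gap $\Theta(\min\{\sqrt{hs},\kappa\})$. Lastly, we prove APX-hardness for one hub, one class and two carriers. Hence Proposition~4.5 of that paper, which asserts polynomial solvability for a constant number of carriers, is false unless $\mathrm P=\mathrm{NP}$.\footnote{Statement numbers and comments refer to the arXiv version of June 2024. We have not consulted the text of the later journal version.}

After a discussion of related work, Section~\ref{sec:def} recalls the four problems and defines tariff classes. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:hard} proves the lower bounds and the main theorem, and Section~\ref{sec:conclu} lists some open questions.

\paragraph{Literature Overview.}
We know of no earlier approximation or inapproximability result for the MCFOD. Guarantees exist for related hub problems, such as multiple allocation hub location \citep{Jost} and hub covering \citep{JJ}. Those problems minimize cost and involve no choice of carriers.

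The closest results concern Max 2-CSP, the problem of satisfying the largest weight of constraints on pairs of variables. For domains of size $\kappa$, \citet{STX} obtain the factor $\kappa$ by linear programming, extending the Boolean case of \citet{Trevisan98}. They mix an LP solution with a uniformly random assignment, and our rounding follows the same principle with a different second ingredient. \citet{KKT} improve the factor to $O(\kappa/\log\kappa)$. This is optimal under the Unique Games Conjecture by \citet{KKMO}, and \citet{MNT} show that the $d$-to-1 Conjecture can be assumed instead.

When prices may depend freely on the commodity, each conjunction of two variable assignments can be encoded by a commodity of its own. The order $\kappa/\log\kappa$ for unbounded $s$ should therefore be credited to this line of work. That encoding does not keep $hs$ bounded. What is new here is the dependence on $hs$, together with a single reduction that is tight in all parameters at once.

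Our reduction starts from the hardness of unique games with constant completeness, a consequence of the 2-to-2 Games Theorem \citep{DKKMS,KMS}. A proof of the full Unique Games Conjecture has recently been announced \citep{OpenAI}, but we do not need it. We use the long-code and influence-decoding framework of \citet{KKMO}, and the invariance principle of \citet{MOO} in the vector form of \citet{IM}. Controlling a test through its pairwise correlations is an idea of \citet{AM}. Hypercontractive estimates at inverse-logarithmic correlation appear in \citet{KKMO} and \citet{MNT}; in their place we use a Gaussian H\"older inequality of \citet{CDP}. Our sampling step is related to the random sparsification used for bounded-degree problems by \citet{Trevisan01} and \citet{LM}.

\section{Problem definition}\label{sec:def}
We keep the notation of \citet{FLZ}, and write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$.

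\paragraph{Input Data:} The node set $V$ contains a set $H$ of $h$ hubs, and $K$ is a set of $\kappa$ carriers. Commodity $r\in R$ has an origin $o(r)$, a destination $d(r)\ne o(r)$, a demand $w^r>0$ and a revenue $b^r>0$. If served, it follows a route $o(r)-i-j-d(r)$ with $i,j\in H$, possibly $i=j$. An end that is a hub serves as $i$, respectively $j$, and the corresponding leg is absent. Commodities between two hubs involve no carrier and are removed beforehand.

The middle leg costs the leader $c^r_{ij}>0$, and these costs satisfy the triangle inequality. Carrier $k$ has reservation prices $\bar c^{rk}_{o(r)i}>0$ for the first leg and $\bar c^{rk}_{jd(r)}>0$ for the third leg. All data are rational.

\paragraph{Decisions of the leader:} The leader allocates at most one carrier to each non-hub node, and offers fees $p^r_i$ and $q^r_j$ for the possible first and third legs of each commodity. A commodity can be served along a route whose outer legs are accepted by the carriers at its ends. It then yields its revenue less the fees and the cost of the middle leg. The leader maximizes the total yield.

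\paragraph{Decisions of the followers:} The gain of a carrier on a leg is the fee less its reservation price. In the MCFOD, a carrier accepts, for each first or third leg, the hubs at which its gain is largest, provided that this gain is non-negative. The leader chooses among them. In the $r$MCFOD, a carrier accepts every hub with non-negative gain. In the MCFOD$_F$ and the $r$MCFOD$_F$ the same two rules apply, but the fees $\bar p,\bar q$ are part of the input.

\begin{definition}[Tariff classes]
An instance has $s$ \emph{tariff classes} if it comes with a partition of $R$ into possibly empty classes, indexed by a set $T$ of size $s$, and with unit prices for each class, such that every commodity $r$ of class $\tau$ satisfies
\[
c^r_{ij}=w^rc^\tau_{ij},\qquad \bar c^{rk}_{o(r)i}=w^r\bar c^{\tau k}_{o(r)i},\qquad \bar c^{rk}_{jd(r)}=w^r\bar c^{\tau k}_{jd(r)}.
\]
With fixed fees we also require $\bar p^r_i=w^r\bar p^\tau_{o(r)i}$ and $\bar q^r_j=w^r\bar q^\tau_{jd(r)}$. Revenues are unrestricted.
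\end{definition}

\begin{rem}
Every instance can be presented with $s=|R|$. The benchmark instances of \citet{FLZ} have $s=1$.
\end{rem}

We denote the optimal profit by $\OPT$. An algorithm has \emph{factor} $\rho\ge1$ if its profit is always at least $\OPT/\rho$. For a randomized algorithm this refers to the expected profit.

\begin{example}\label{ex:cut}
Take the vertices of an undirected graph as non-hub nodes, with any $h\ge1$ and $\kappa\ge2$. Each edge gives two commodities, one in each direction, with demand $1$ and revenue $4$. All backbone costs equal $1$, and so do all fees if they are fixed. Carrier $1$ has reservation price $1$ on first legs and $2$ on third legs. For every other carrier these two prices are interchanged.

This instance needs only one class. In all four variants, a commodity yields $1$ if its origin has carrier $1$ and its destination has another carrier, and it yields nothing otherwise. Once every node has a carrier, the total profit is the size of the cut defined by the nodes of carrier $1$.
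\end{example}

\section{Solution Properties and Approximation Algorithms}\label{sec:alg}
We first write the profit of a commodity in a form common to the four variants. We then use this form to round the linear relaxation of the implicit paths formulation.

\subsection{Profits for a given allocation}
For a class $\tau$, a node $v$ and a carrier $k$, let $\hat\alpha_{\tau vk}(i)$ and $\beta_{\tau vk}(i)$ be the unit payments for the legs $(v,i)$ and $(i,v)$, defined as follows.
\begin{itemize}
\item If $v\notin H$ and the leader sets the fees, they are $\bar c^{\tau k}_{vi}$ and $\bar c^{\tau k}_{iv}$.
\item If $v\notin H$ and the fees are fixed, each payment is the unit fee if $k$ accepts hub $i$ for that leg, and $+\infty$ otherwise. Acceptance is the same for all commodities of the class, because $w^r$ scales all gains by one positive factor.
\item If $v\in H$, both are $0$ for $i=v$ and $+\infty$ otherwise.
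\end{itemize}
We absorb the middle leg into the first one by setting $\alpha_{\tau vk}(j)=\min_{i\in H}\{\hat\alpha_{\tau vk}(i)+c^\tau_{ij}\}$. For a commodity $r$ of class $\tau$ and $k,l\in K$, let
\begin{equation}\label{eq:profit}
P^r_{kl}=\max_{j\in H}\Big[b^r-w^r\alpha_{\tau o(r)k}(j)-w^r\beta_{\tau d(r)l}(j)\Big]^+ .
\end{equation}
It is convenient to allocate carriers to hubs as well; this has no effect on \eqref{eq:profit}. The next statement is the preprocessing of \citet[Section 4.1]{FLZ} in our notation.

\begin{prop}\label{prop:pre}
In each of the four variants, $\OPT=\max_{a:V\to K}\sum_{r\in R}P^r_{a(o(r))\,a(d(r))}$. For every allocation $a$, a solution with the corresponding profit can be found in polynomial time.
\end{prop}
\begin{pf}
Service is optional, so leaving a node without a carrier never helps. For a given allocation the commodities are independent of each other. With fixed fees, \eqref{eq:profit} is the better of rejecting $r$ and using its cheapest accepted route. With free fees, an accepted leg costs at least its reservation price. The leader attains this cost, under either acceptance rule, by offering the reservation price at the desired hub and zero at all other hubs.
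\end{pf}

\subsection{Rounding the implicit paths formulation}
After the service variables are eliminated, the linear relaxation of the implicit paths formulation is equivalent to
\begin{subequations}\label{eq:LP}
\begin{align}
\LP=\max\ &\sum_{r\in R}\sum_{k,l\in K}P^r_{kl}\pi^r_{kl}\\
\text{s.t. }&\sum_{k\in K}a_{vk}=1&&v\in V\\
&\sum_{l\in K}\pi^r_{kl}\le a_{o(r)k}&&r\in R,\ k\in K\label{eq:LPo}\\
&\sum_{k\in K}\pi^r_{kl}\le a_{d(r)l}&&r\in R,\ l\in K\label{eq:LPd}\\
&a,\pi\ge0.
\end{align}
\end{subequations}
Indeed, unprofitable pairs can be given weight zero, and the allocation constraints can be made tight. The constraints at hubs do not change the value, since all the weight at a hub end can be moved to a single carrier.

\begin{prop}\label{prop:round}
For each variant, a solution of profit at least $\LP/(2\sqrt{hs})$ can be found in deterministic polynomial time.
\end{prop}
\begin{pf}
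Let $(a,\pi)$ be optimal for \eqref{eq:LP}, with $\pi^r_{kl}=0$ whenever $P^r_{kl}=0$. We consider $1+hs$ random allocations. In each of them the nodes choose independently.
\begin{itemize}
\item Under $\mathcal D_0$, node $v$ takes carrier $k$ with probability $a_{vk}$.
\item Under $\mathcal D_{\tau j}$, for $\tau\in T$ and $j\in H$, node $v$ tosses a fair coin. On heads it takes a carrier minimizing $\alpha_{\tau vk}(j)$, and on tails a carrier minimizing $\beta_{\tau vk}(j)$.
\end{itemize}
Fix a commodity $r$ of class $\tau$. Partition the pairs $(k,l)$ with $\pi^r_{kl}>0$ into sets $E_j$, $j\in H$, so that $j$ attains the maximum in \eqref{eq:profit} for the pairs of $E_j$. For the non-empty sets put
\[
z_j=\sum_{(k,l)\in E_j}\pi^r_{kl},\qquad \bar P_j=\frac1{z_j}\sum_{(k,l)\in E_j}\pi^r_{kl}P^r_{kl}.
\]
All sums over $j$ below run over these sets. Commodity $r$ contributes $\sum_jz_j\bar P_j$ to $\LP$.

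To analyze $\mathcal D_0$, give the origin at most one random mark, in such a way that it has carrier $k$ and mark $j$ with probability $\sum_{l:(k,l)\in E_j}\pi^r_{kl}$. This is possible by \eqref{eq:LPo}. Mark the destination independently in the symmetric way, using \eqref{eq:LPd}. Both marks equal $j$ with probability $z_j^2$. Given this event, the two carriers follow the two marginals of the distribution $\pi^r/z_j$ on $E_j$. The expression
\[
b^r-w^r\alpha_{\tau o(r)k}(j)-w^r\beta_{\tau d(r)l}(j)
\]
is a function of $k$ plus a function of $l$. Its conditional expectation thus depends only on these marginals, and it equals $\bar P_j$. The events for different $j$ are disjoint and profits are non-negative. Hence $r$ yields at least $\sum_jz_j^2\bar P_j$ in expectation.

Under $\mathcal D_{\tau j}$, the origin has heads and the destination has tails with probability $1/4$. The two carriers then do at least as well through hub $j$ as any pair of $E_j$, so $r$ yields at least $\bar P_j$.

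Now use $\mathcal D_0$ with probability $1/2$ and each other distribution with probability $1/(2hs)$. The expected profit of $r$ is at least
\[
\sum_j\bar P_j\left(\frac{z_j^2}2+\frac1{8hs}\right)\ \ge\ \frac1{2\sqrt{hs}}\sum_jz_j\bar P_j .
\]
Summing over $r$, one of the $1+hs$ distributions has expected profit at least $\LP/(2\sqrt{hs})$. For independent choices, the expected profit is computable in polynomial time and is affine in the distribution of each node. We can therefore fix the nodes one at a time without decreasing it.
\end{pf}

The bounds in terms of $\kappa$ follow from known results.

\begin{prop}\label{prop:kappa}
For each variant, $\OPT\ge\LP/\kappa$. For $\kappa\ge2$ there is a randomized polynomial-time algorithm with factor $O(\kappa/\log\kappa)$.
\end{prop}
\begin{pf}
As in \citet{STX}, let each node $v$ independently take carrier $k$ with probability $(a_{vk}+1/\kappa)/2\ge\sqrt{a_{vk}/\kappa}$. The ends of $r$ then receive $(k,l)$ with probability at least $\sqrt{a_{o(r)k}a_{d(r)l}}/\kappa\ge\pi^r_{kl}/\kappa$.

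\citet[Theorem 3]{KKT} give a randomized algorithm with factor $O(\kappa/\log\kappa)$ for constraints of the form $(X_v=k)\wedge(X_{v'}=l)$ over a domain of size $\kappa$. Their guarantee is proved constraint by constraint, so it allows non-negative weights. By Proposition~\ref{prop:pre}, it applies with the weights $P^r_{kl}$.
\end{pf}

\section{Problem Complexity}\label{sec:hard}
We begin with the smallest parameter values. The general lower bound then has two parts. Section~\ref{sec:embed} turns an auxiliary object, called a signal system, into an instance with $hs=O(Q^2)$. Section~\ref{sec:signal} constructs hard signal systems with $O(Q\log Q)$ carriers. Together they give a gap of order $Q$.

\subsection{One hub and two carriers}
\begin{prop}\label{prop:apx}
For all fixed $h,s\ge1$ and $\kappa\ge2$, each variant is NP-hard to approximate within any constant factor smaller than $17/16$.
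\end{prop}
\begin{pf}
In Example~\ref{ex:cut}, $\OPT$ is the size of a maximum cut, and every solution gives a cut at least as large as its profit. Max-Cut is NP-hard to approximate within $17/16-\varepsilon$ for every $\varepsilon>0$ \citep{Hastad}.
\end{pf}

\begin{rem}
The argument for Proposition~4.5 of \citet{FLZ} enumerates $|V\setminus H|^{\kappa+1}$ allocations, whereas there are $(\kappa+1)^{|V\setminus H|}$. Proposition~\ref{prop:apx} also supplies a proof of the single-hub statement in their Proposition~4.4. The reduction given there prescribes arbitrary routing costs for the pairs $(k,l)$, but with one hub such a cost is always a function of $k$ plus a function of $l$.
\end{rem}

\subsection{From signal systems to hub networks}\label{sec:embed}
\begin{definition}[Signal system]
A \emph{signal system} on $K$ is a finitely supported probability distribution on triples $(u,B,y)$, where $B\subseteq K$. We call $u$ the \emph{state} and $y$ the \emph{signal}. For a map $F$ from states to $K$, let
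\[
g_F(y)=\Pr[F(u)\in B\mid y].
\]
Norms and inner products of functions of $y$ refer to the law $\nu$ of the signal. The system is \emph{$Q$-flat} if $\|g_F\|_4\le4/Q$ for every $F$.
\end{definition}

Throughout this subsection, $Q\ge8$ is an integer, $N=Q^2$ and $|K|\le Q^2$. A \emph{sample} is a tuple
\[
\omega=\big(u,(B_1,y_1),\dots,(B_N,y_N)\big),
\]
obtained by drawing $u$ and then $N$ independent pairs from the conditional law of $(B,y)$ given $u$. Let $\mu$ be the law of $\omega$ and $\Omega$ its support. For $\Phi:\Omega\to K$ and $m\in[N]$, put
\[
g_{\Phi,m}(y)=\Pr[\Phi(\omega)\in B_m\mid y_m=y].
\]
In a $Q$-flat system, a map $\Phi$ that depends only on $u$ satisfies $\sum_m\|g_{\Phi,m}\|_2^2\le16$. We show that looking at the entire sample improves on this bound by at most a constant factor.

\begin{prop}\label{prop:sample}
If the system is $Q$-flat, then $\sum_{m=1}^N\|g_{\Phi,m}\|_2^2\le256$ for every $\Phi:\Omega\to K$.
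\end{prop}
\begin{pf}
We first claim that, for all $\theta>0$ and all functions $\psi_1,\dots,\psi_N$ from signals to $[0,1]$,
\begin{equation}\label{eq:max}
\E\max_{k\in K}\sum_m\one[k\in B_m]\,\psi_m(y_m)\ \le\ \frac1\theta\left(2\ln Q+(e^\theta-1)\,\frac4Q\,\Big\|\sum_m\psi_m\Big\|_{4/3}\right).
\end{equation}
Let $X_k$ be the sum on the left and $\psi=\sum_m\psi_m$. Put
\[
\Lambda(u)=\max_k\E[X_k\mid u]=\max_k\E\big[\one[k\in B]\psi(y)\mid u\big],
\]
and let $F(u)$ attain this maximum. By H\"older's inequality and flatness,
\[
\E\Lambda=\langle g_F,\psi\rangle\le\frac4Q\|\psi\|_{4/3}.
\]
Given $u$, each $X_k$ is a sum of independent variables in $[0,1]$, so $\E[e^{\theta X_k}\mid u]\le\exp((e^\theta-1)\Lambda(u))$. Summing over $k$ and using Jensen's inequality gives
\[
\theta\,\E[\max_kX_k\mid u]\le\ln|K|+(e^\theta-1)\Lambda(u).
\]
Averaging over $u$ proves \eqref{eq:max}.

Let $S=\sum_m\|g_{\Phi,m}\|_2^2$, which we may assume positive, and let $t_m=g_{\Phi,m}/\sqrt S$. Then $\sum_m\|t_m\|_2^2=1$ and
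\begin{equation}\label{eq:dual}
\sqrt S=\sum_m\langle g_{\Phi,m},t_m\rangle=\E\sum_m\one[\Phi(\omega)\in B_m]\,t_m(y_m).
\end{equation}
We split the terms of \eqref{eq:dual} at the level $\eta=Q^{-1/6}$.

\emph{Small terms.} Take $\psi_m=t_m\one[t_m\le\eta]/\eta$ and $\theta=1$. We have $\|\sum_m\psi_m\|_{4/3}\le\sum_m\|t_m\|_2/\eta\le\sqrt N/\eta=Q/\eta$. By \eqref{eq:max}, the terms with $t_m(y_m)\le\eta$ contribute at most
\[
2\eta\ln Q+4(e-1)\le\frac{12}e+4(e-1)<12.
\]

\emph{Large terms.} Take $\psi_m=\one[t_m>\eta]$. Now $\psi=\sum_m\psi_m$ satisfies $\psi\le Q^2$ and $\E\psi\le\eta^{-2}=Q^{1/3}$. Hence $\E\psi^{4/3}\le Q$, that is, $\|\psi\|_{4/3}\le Q^{3/4}$. Let $M=\max_k\sum_m\one[k\in B_m]\psi_m(y_m)$. With $\theta=(\ln Q)/4$, inequality \eqref{eq:max} gives
\[
\E M\le\frac{2\ln Q+4}{(\ln Q)/4}\le16.
\]
At most $M$ large terms of \eqref{eq:dual} are non-zero. By two applications of the Cauchy--Schwarz inequality, they contribute at most
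\[
\E\Big[\sqrt M\,\Big(\sum_mt_m(y_m)^2\Big)^{1/2}\Big]\le\sqrt{\E M}\le4.
\]
Thus $\sqrt S\le16$.
\end{pf}

We next represent samples by nodes, and their $N$ entries by pairs of a class and a hub. All commodities of a class see the same unit prices, so we cannot simply forbid hubs commodity by commodity. Quadratic prices achieve the same effect.

\begin{prop}\label{prop:embed}
Let $hs\ge2Q^2$. From a signal system on $K$, listed explicitly with rational probabilities, one can build an instance with $h$ hubs, $s$ classes and carrier set $K$ such that, in all four variants:
\begin{enumerate}
\item $\OPT\ge Q^2\|g_F\|_2^2$ for every map $F$ from states to $K$;
\item if the system is $Q$-flat, then $\OPT\le256$.
\end{enumerate}
For fixed $Q$, $h$ and $s$, the construction takes polynomial time.
\end{prop}
\begin{pf}
Fix a bijection $\varphi:T\times H\to\{2,\dots,hs+1\}$. In every class, the unit backbone cost is $1$ on loops and $2N^2+2$ on all other arcs. These costs satisfy the triangle inequality.

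For each $\omega\in\Omega$ and $m\in[N]$, create two non-hub nodes $o_{\omega m}$ and $d_{\omega m}$. Consider either node, a class $\tau$ and a hub $i$, and write $n=\varphi(\tau,i)$. The unit fee between the node and $i$ is
\[
1+(n-2m)^2 .
\]
The unit reservation price of carrier $k$ equals this fee if $n-m\in[N]$ and $k\in B_{n-m}(\omega)$. Otherwise it is larger by $1$, and we say that the leg has a \emph{surcharge}. In the variants with free fees we keep only the reservation prices. In those with fixed fees all unit gains are $0$ or $-1$, so under both acceptance rules a carrier accepts exactly the legs without a surcharge.

Create a commodity $r$ from $o_{\omega m}$ to $d_{\omega'm'}$ whenever $y_{m'}(\omega)=y_m(\omega')$. With $y$ this common signal, set
\[
w^r=\frac{\mu(\omega)\mu(\omega')}{N\nu(y)},\qquad b^r=w^r\big(4+2(m-m')^2\big).
\]
The class $\tau$ of $r$ is the first component of $\varphi^{-1}(m+m')$, which exists because $hs\ge2N$. For fixed $Q$, $h$ and $s$, this instance is built in polynomial time.

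A route through two distinct hubs costs at least $2N^2+4$ per unit and is unprofitable. Consider the route through a single hub $i$, and let $n=\varphi(\tau,i)$. Since
\[
(n-2m)^2+(n-2m')^2=2(n-m-m')^2+2(m-m')^2,
\]
its unit profit before surcharges is $1-2(n-m-m')^2$. So the route is available and profitable exactly when $n=m+m'$ and neither leg has a surcharge. In all four variants,
\begin{equation}\label{eq:rect}
P^r_{kl}=w^r\,\one[k\in B_{m'}(\omega)]\,\one[l\in B_m(\omega')].
\end{equation}

For an allocation $a$, put $\Phi_m(\omega)=a(o_{\omega m})$ and $\Phi'_m(\omega)=a(d_{\omega m})$. By \eqref{eq:rect}, the commodities with given $m$, $m'$ and $y$ yield in total
\[
\frac{\nu(y)\,g_{\Phi_m,m'}(y)\cdot\nu(y)\,g_{\Phi'_{m'},m}(y)}{N\nu(y)} .
\]
The profit of $a$ is therefore
\begin{equation}\label{eq:value}
\frac1N\sum_{m,m'\in[N]}\big\langle g_{\Phi_m,m'},\,g_{\Phi'_{m'},m}\big\rangle .
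\end{equation}
If every node receives the carrier $F(u)$, where $u$ is the state of its sample, then \eqref{eq:value} equals $N\|g_F\|_2^2$. This proves the first claim. For any allocation, \eqref{eq:value} is at most
\[
\frac1{2N}\sum_m\sum_{m'}\|g_{\Phi_m,m'}\|_2^2+\frac1{2N}\sum_{m'}\sum_m\|g_{\Phi'_{m'},m}\|_2^2 .
\]
In a $Q$-flat system each inner sum is at most $256$ by Proposition~\ref{prop:sample}. This proves the second claim.
\end{pf}

\subsection{Hard signal systems with few carriers}\label{sec:signal}
In this subsection $Q\ge200$ is a prime. Put $\ell=\lceil2\ln Q\rceil$ and $L=12\ell$, so that $L\le Q$, and regard $[L]$ as a subset of the field $\mathbb F_Q$. The carrier set is
\[
K=[L]\times\mathbb F_Q,\qquad |K|=12Q\lceil2\ln Q\rceil\le Q^2 .
\]
Let $\cB$ consist of the graphs over $[L]$ of all polynomials of degree at most $4$ over $\mathbb F_Q$. There are $Q^5$ such sets, each containing a fraction $1/Q$ of $K$. Every carrier lies in exactly $Q^4$ of them, and two distinct sets share at most $4$ carriers. For $x\in K^D$ we write $\one_B(x)=(\one[x_n\in B])_{n\in[D]}$.

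We equip $\{0,1\}^D$ with the product measure in which each bit is $1$ with probability $1/Q$. The function $\chi(z)=(Qz-1)/\sqrt{Q-1}$ of one bit has mean $0$ and variance $1$. Every $f:\{0,1\}^D\to\mathbb R$ can be written uniquely as
\[
f(z)=\tilde f\big(\chi(z_1),\dots,\chi(z_D)\big),\qquad \tilde f(\xi)=\sum_{J\subseteq[D]}\hat f(J)\prod_{n\in J}\xi_n .
\]
The \emph{influence} $\Inf_n(f)=\sum_{J\ni n}\hat f(J)^2$ is a convex function of $f$.

A \emph{noisy copy} of $z$ keeps each bit independently with probability $1/2$ and otherwise draws it afresh from the above measure. Let $\cT f(z)$ be the expectation of $f$ at a noisy copy of $z$. We call $f$ \emph{smooth} if $f=\cT f_0$ for some $f_0$ with values in $[0,1]$. In that case $\hat f(J)=2^{-|J|}\hat f_0(J)$, and so
\begin{equation}\label{eq:smooth}
\sum_n\Inf_n(f)\le1,\qquad\sum_{|J|>d}\hat f(J)^2\le4^{-d}\quad(d\ge0).
\end{equation}
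Smoothness is preserved by averaging and by permuting coordinates.

For $k$ uniform in $K$, the variables $\chi(\one[k\in B])$, $B\in\cB$, have covariances
\begin{equation}\label{eq:cov}
\Sigma_{BB'}=\frac{Q|B\cap B'|/L-1}{Q-1}.
\end{equation}
Thus $\Sigma_{BB}=1$ and, since $4\le L\le Q$, we have $|\Sigma_{BB'}|\le4/L$ for $B\ne B'$. Let $(G^B_n)_{B\in\cB}$, $n\in[D]$, be independent centered Gaussian vectors with covariance $\Sigma$, and put $G^B=(G^B_1,\dots,G^B_D)$.

We use the following three published results.
\begin{enumerate}
\item[(R1)] \emph{Invariance principle} \citep[Section 3]{IM}. For every Lipschitz function $\Psi:\mathbb R^{\cB}\to\mathbb R$ and every $\varepsilon>0$ there is $\gamma>0$, independent of $D$, with the following property. If $f$ satisfies \eqref{eq:smooth} and all its influences are at most $\gamma$, then, for $x$ uniform in $K^D$,
\[
\Big|\E\,\Psi\big((f(\one_B(x)))_{B\in\cB}\big)-\E\,\Psi\big((\tilde f(G^B))_{B\in\cB}\big)\Big|\le\varepsilon .
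\]
This is the principle for vector-valued multilinear polynomials, applied after expanding each $\chi(\one[\,\cdot\in B])$ in one orthonormal basis of the functions on $K$. The expansion preserves influences and the weight at each degree.

\item[(R2)] \emph{Gaussian H\"older inequality} \citep[Theorem 1(i)]{CDP}. Let $Y_1,\dots,Y_\ell$ be jointly Gaussian vectors, each standard in $\mathbb R^D$, whose joint covariance matrix has all eigenvalues at most $\zeta$. Then $\E\prod_if_i(Y_i)\le\prod_i(\E f_i(Y_i)^\zeta)^{1/\zeta}$ for all non-negative measurable $f_i$.

\item[(R3)] \emph{Unique games with constant completeness} \citep{DKKMS,KMS}. A unique game is a bipartite multigraph with a rational probability distribution on its edges and a permutation $\sigma_e$ of $[D]$ for each edge $e=(v,v')$, where $v$ is on the left. A labeling $\lambda$ of the vertices by $[D]$ satisfies $e$ if $\lambda(v)=\sigma_e(\lambda(v'))$. The value of the game is the largest probability, over all labelings, that a random edge is satisfied. For every $\delta\in(0,1/3)$ there is $D$ such that it is NP-hard to distinguish value at least $1/3$ from value at most $\delta$. (Any constant below $1/2$ could replace $1/3$.)
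\end{enumerate}

\begin{prop}\label{prop:gauss}
There is $\gamma=\gamma(Q)\in(0,1)$ such that, for every $D$ and every smooth $f$ with all influences at most $\gamma$,
\[
\E_{x\in K^D}\ \max_{k\in K}\ Q^{-5}\sum_{B\in\cB:\,k\in B}f(\one_B(x))\ \le\ \frac3Q\|f\|_{4/3}+\frac5{Q^4}.
\]
\end{prop}
\begin{pf}
Let $\clip$ be the projection of $\mathbb R$ onto $[0,1]$. Put $Z_B=\clip(\tilde f(G^B))$ and $X_k=\sum_{B\ni k}Z_B$. All $Z_B$ have the same law; let $\Delta=(\E Z_B^{4/3})^{3/4}$. Choose $\gamma$ so that (R1) holds with $\varepsilon=Q^{-4}$ for the two Lipschitz functions
\[
\xi\mapsto\max_kQ^{-5}\sum_{B\ni k}\clip(\xi_B)\qquad\text{and}\qquad\xi\mapsto\clip(\xi_{B_0})^{4/3},
\]
where $B_0\in\cB$ is arbitrary. As $f$ takes values in $[0,1]$, the left-hand side of the claim is then at most $Q^{-5}\,\E\max_kX_k+Q^{-4}$, and
\[
\Delta\le\big(\|f\|_{4/3}^{4/3}+Q^{-4}\big)^{3/4}\le\|f\|_{4/3}+Q^{-3}.
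\]

Let $B_1,\dots,B_\ell\in\cB$ be distinct. By \eqref{eq:cov}, the corresponding principal submatrix of $\Sigma$ has absolute row sums at most $1+4\ell/L=4/3$. The joint covariance of $G^{B_1},\dots,G^{B_\ell}$ is the tensor product of this submatrix with an identity matrix, so its eigenvalues are at most $4/3$. By (R2),
\[
\E\,Z_{B_1}\cdots Z_{B_\ell}\le\Delta^\ell .
\]
Next, for every $k$,
\[
\big([X_k-\ell]^+\big)^\ell\le\sum Z_{B_1}\cdots Z_{B_\ell},
\]
where the sum runs over ordered tuples of distinct sets containing $k$. To see this, sum over $B_\ell$ first, then over $B_{\ell-1}$, and so on. Each of these sums omits fewer than $\ell$ terms of $X_k$, all at most $1$, so it is at least $[X_k-\ell]^+$.

There are at most $Q^{4\ell}$ such tuples, and hence $\E([X_k-\ell]^+)^\ell\le(Q^4\Delta)^\ell$. Since $|K|^{1/\ell}\le e<3$ and $\ell\le Q$,
\[
\E\max_kX_k\le\ell+\Big(\sum_k\E\big([X_k-\ell]^+\big)^\ell\Big)^{1/\ell}\le Q+3Q^4\Delta\le3Q^4\|f\|_{4/3}+4Q .
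\]
Dividing by $Q^5$ and adding $Q^{-4}$ gives the claim.
\end{pf}

\begin{prop}\label{prop:flat}
For every fixed prime $Q\ge200$, given an explicitly listed signal system on the above set $K$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item some map $F$ has $\|g_F\|_2^2\ge1/(36Q)$;
\item the system is $Q$-flat.
\end{enumerate}
\end{prop}
\begin{pf}
Let $\gamma$ be as in Proposition~\ref{prop:gauss}, and take a unique game from (R3) with $\delta=\gamma^2/(4Q^4)$. Draw independently an edge $e=(v,v')$, a uniform $x\in K^D$ and a uniform $B\in\cB$. Let $z$ be a noisy copy of $\one_B(x)\circ\sigma_e$, where composition means $(z\circ\sigma)_n=z_{\sigma(n)}$. The signal system is the law of $(u,B,y)$ with
\[
u=(v,x),\qquad y=(v',z).
\]
It can be listed in polynomial time because $Q$ and $D$ are constants. Given $e$, the vector $z$ follows the product measure on $\{0,1\}^D$.

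\emph{Value at least $1/3$.} Let $\lambda$ be an optimal labeling. Put $F(v,x)=x_{\lambda(v)}$ and $t(v',z)=z_{\lambda(v')}$. Consider the three events that $e$ is satisfied, that $x_{\lambda(v)}\in B$, and that bit $\lambda(v')$ is kept in the noisy copy. They occur together with probability at least $1/(6Q)$, and then $F(u)\in B$ and $t(y)=1$. So $\langle g_F,t\rangle\ge1/(6Q)$. Since $\|t\|_2^2=1/Q$, the Cauchy--Schwarz inequality gives $\|g_F\|_2^2\ge1/(36Q)$.

\emph{Value at most $\delta$.} Fix any $F$ and put $t=g_F^3$, which takes values in $[0,1]$. For right vertices $v'$ and left vertices $v$, define the smooth functions
\[
f_{v'}=\cT\,t(v',\cdot),\qquad f_v(z)=\E\big[f_{v'}(z\circ\sigma_e)\mid v\big],
\]
where the expectation is over the edge $e=(v,v')$. By the definition of the system,
\begin{equation}\label{eq:four}
\|g_F\|_4^4=\langle g_F,t\rangle=\E_{v,x}\ Q^{-5}\sum_{B\ni F(v,x)}f_v(\one_B(x)).
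\end{equation}

Call a left vertex $v$ \emph{influential} if $\Inf_n(f_v)>\gamma$ for some $n$, and label it with one such $n$. Label each right vertex $v'$ with a uniformly random coordinate whose influence on $f_{v'}$ is at least $\gamma/2$, if there is one. By \eqref{eq:smooth}, there are at most $2/\gamma$ such coordinates. Label all remaining vertices arbitrarily.

If $v$ is influential and has label $n$, convexity gives $\E[\Inf_{\sigma_e^{-1}(n)}(f_{v'})\mid v]>\gamma$. Influences are at most $1$, so $\Inf_{\sigma_e^{-1}(n)}(f_{v'})\ge\gamma/2$ with conditional probability at least $\gamma/2$. Each such edge is satisfied with probability at least $\gamma/2$. As the value is at most $\delta$, it follows that
\[
\Pr[v\text{ is influential}]\le4\delta/\gamma^2=Q^{-4}.
\]

Influential vertices thus contribute at most $Q^{-4}$ to \eqref{eq:four}, and Proposition~\ref{prop:gauss} applies to all other left vertices. By the triangle inequality and Jensen's inequality,
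\[
\E_v\|f_v\|_{4/3}\le\E_{v'}\|t(v',\cdot)\|_{4/3}\le\|t\|_{4/3}=\|g_F\|_4^3 .
\]
We obtain $\|g_F\|_4^4\le(3/Q)\|g_F\|_4^3+6Q^{-4}$. With $W=Q\|g_F\|_4$ this reads $W^3(W-3)\le6$, which forces $W\le4$. So the system is $Q$-flat.
\end{pf}

\subsection{The approximation threshold and the integrality gap}
\begin{thm}\label{thm:main}
For $h,s\ge1$ and $\kappa\ge2$, let $\rho=\min\{\sqrt{hs},\,\kappa/\ln\kappa\}$. The following statements hold for each of MCFOD, $r$MCFOD, MCFOD$_F$ and $r$MCFOD$_F$, on instances with $h$ hubs, $s$ tariff classes and $\kappa$ carriers. All implied constants are absolute.
\begin{enumerate}
\item There are a deterministic algorithm with factor $2\sqrt{hs}$ and a randomized algorithm with factor $O(\rho)$. Both run in polynomial time, also when $h$, $s$ and $\kappa$ are part of the input.
\item For every fixed $h$, $s$ and $\kappa$, approximation within the factor $\max\{1.05,\,10^{-6}\rho\}$ is NP-hard.
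\item The supremum of $\LP/\OPT$ over the instances with $\OPT>0$ is $\Theta(\min\{\sqrt{hs},\kappa\})$. For $h=s=1$ it equals $2$.
\end{enumerate}
\end{thm}
\begin{pf}
For the first statement, use Proposition~\ref{prop:round}, and take the better of its solution and that of Proposition~\ref{prop:kappa}.

If $\rho\le10^6$, the second statement follows from Proposition~\ref{prop:apx}. Otherwise, Bertrand's postulate gives a prime $Q$ with $\rho/100\le Q\le\rho/50$. Then $Q\ge200$ and $2Q^2\le hs$. Moreover,
\[
12Q\lceil2\ln Q\rceil\le36\,Q\ln Q\le36\cdot\frac{\kappa}{50\ln\kappa}\cdot\ln\kappa<\kappa .
\]
Apply Proposition~\ref{prop:embed} to the systems of Proposition~\ref{prop:flat}, and add copies of an existing carrier until there are $\kappa$ carriers. The copies do not change $\OPT$. It is therefore NP-hard to distinguish $\OPT\ge Q/36$ from $\OPT\le256$. The ratio of these values is $Q/9216>10^{-6}\rho$.

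For the third statement, Propositions~\ref{prop:round} and~\ref{prop:kappa} give $\LP/\OPT\le\min\{2\sqrt{hs},\kappa\}$. For the lower bound let $Q=\lfloor\min\{\sqrt{hs},\kappa\}/2\rfloor$. The ratio is always at least $1$, so we may assume $Q\ge8$. Consider the signal system on $[Q]$ with one state, one signal and a uniformly random singleton $B$. It has $g_F=1/Q$ for every $F$, so it is $Q$-flat, and the instance of Proposition~\ref{prop:embed} has $\OPT\le256$.

The total demand of that instance is $N=Q^2$, since each pair $(m,m')$ accounts for $1/N$. By \eqref{eq:rect}, each commodity $r$ has one pair $(k,l)$ with $P^r_{kl}=w^r$. Set $\pi^r_{kl}=1/Q$ on that pair and $a_{vk}=1/Q$ everywhere. This shows that $\LP\ge Q$, and adding copies of a carrier preserves both bounds.

Finally, let $h=s=1$ and take Example~\ref{ex:cut} on the complete graph with $n$ vertices. Setting $a_{v1}=a_{v2}=\pi^r_{12}=1/2$ gives $\LP\ge n(n-1)/2$, while $\OPT\le n^2/4$. The ratio thus tends to the upper bound $2$.
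\end{pf}

\begin{rem}
With per-unit tariffs ($s=1$) and no bound on the number of carriers, the threshold is $\Theta(\sqrt h)$, and the deterministic algorithm attains it. For large $h$, hardness of this order already holds with $O(\sqrt h\log h)$ carriers. With no bound on the number of classes, the threshold is $\Theta(\kappa/\log\kappa)$ for every number of hubs, including one.
\end{rem}

\section{Conclusions}\label{sec:conclu}
We have strengthened the NP-hardness of the four outsourcing problems to approximation bounds that match up to an absolute constant, for all numbers of hubs and tariff classes and at least two carriers. The order of the threshold does not depend on who sets the fees or on which acceptance rule the carriers follow. Hubs and classes enter only through their product. When this product is bounded, rounding the implicit paths formulation secures a constant fraction of the optimal profit, however many carriers there are.

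The following questions remain open.
\begin{itemize}
\item Leading constants. We have not optimized the constant $10^{-6}$ in Theorem~\ref{thm:main}. Even for $h=s=1$, our results only place the threshold between $17/16$ and $2$.
\item Mandatory service. If all commodities must be served and cost is minimized, a guarantee on profit gives no guarantee on cost. That objective needs a separate analysis.
\item Capacities. Limits on carriers or arcs couple the commodities, so Proposition~\ref{prop:pre} no longer applies. We do not know whether a factor depending only on $hs$ is still attainable.
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Austrin and Mossel(2009)]{AM}
P.~Austrin and E.~Mossel. Approximation resistant predicates from pairwise independence. \emph{Computational Complexity}, 18:249--271, 2009.

\bibitem[Chen et~al.(2015)]{CDP}
W.-K.~Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689, 2015. arXiv:1306.2410.

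\bibitem[Dinur et~al.(2018)]{DKKMS}
I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer, and M.~Safra. Towards a proof of the 2-to-1 games conjecture? In \emph{Proceedings of STOC}, 2018.

\bibitem[Fern\'andez et~al.(2024)]{FLZ}
E.~Fern\'andez, I.~Ljubi\'c, and N.~Zerega. The multi-commodity flow problem with outsourcing decisions. arXiv:2406.02439, 2024. Journal version: \emph{Transportation Research Part B}, 201:103333, 2025.

\bibitem[H{\aa}stad(2001)]{Hastad}
J.~H{\aa}stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48:798--859, 2001.

\bibitem[Isaksson and Mossel(2012)]{IM}
M.~Isaksson and E.~Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel Journal of Mathematics}, 189:347--396, 2012. arXiv:0903.3362.

\bibitem[Jaehn and Jost(2025)]{JJ}
F.~Jaehn and N.~Jost. Approximation guarantees for hub covering problems. arXiv:2503.02566, 2025.

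\bibitem[Jost(2023)]{Jost}
N.~Jost. An approximation algorithm for multi allocation hub location problems. arXiv:2307.07433, 2023.

\bibitem[Khot et~al.(2007)]{KKMO}
S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37:319--357, 2007.

\bibitem[Khot et~al.(2023)]{KMS}
S.~Khot, D.~Minzer, and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Annals of Mathematics}, 198:1--92, 2023.

\bibitem[Kindler et~al.(2016)]{KKT}
G.~Kindler, A.~Kolla, and L.~Trevisan. Approximation of non-boolean 2CSP. In \emph{Proceedings of SODA}, 2016. arXiv:1504.00681.

\bibitem[Lee and Manurangsi(2024)]{LM}
E.~Lee and P.~Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In \emph{Proceedings of ITCS}, 2024. arXiv:2309.04099.

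\bibitem[Manurangsi et~al.(2016)]{MNT}
P.~Manurangsi, P.~Nakkiran, and L.~Trevisan. Near-optimal UGC-hardness of approximating Max $k$-CSP$_R$. In \emph{Proceedings of APPROX}, 2016. arXiv:1511.06558.

\bibitem[Mossel et~al.(2010)]{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171:295--341, 2010.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. The Unique Games Theorem. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Serna et~al.(1998)]{STX}
M.~Serna, L.~Trevisan, and F.~Xhafa. The (parallel) approximability of non-boolean satisfiability problems and restricted integer programming. In \emph{Proceedings of STACS}, pages 488--498, 1998.

\bibitem[Trevisan(1998)]{Trevisan98}
L.~Trevisan. Parallel approximation algorithms by positive linear programming. \emph{Algorithmica}, 21:72--88, 1998.

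\bibitem[Trevisan(2001)]{Trevisan01}
L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{Proceedings of STOC}, 2001.
\end{thebibliography}

\end{document}
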